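\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{An Optimal SDR based Approximation Algorithm for Complex Quadratic Maximization with Arbitrary Modulus and Argument Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

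\begin{abstract}
We study the maximization of a convex quadratic function of complex variables, each of which has its own modulus and argument constraints. This class contains unimodular radar code design under a similarity constraint and beamforming with restricted hardware. We determine how well it can be solved in polynomial time. First, we prove that a semidefinite relaxation (SDR) which keeps the real first and second moments of each variable is always within a factor $16\pi/27$ ($2.70$ dB) of the optimal value. The bound holds for \emph{arbitrary} compact constraint sets in the plane and it is sharp, so it is the planar counterpart of Nesterov's $\pi/2$ theorem. Second, we give a rounding algorithm with approximation ratio $27/(16\pi)-\epsilon\approx0.537$. The same algorithm is optimal for every family of modulus and argument constraints: any constant improvement of its ratio on that family is NP-hard. For comparison, on the radar problem with arcs of width at most $\pi$, the worst-case ratio of the conventional SDR is zero and that of the enhanced SDR of Lu, Liu, and Zhou is exactly $1/\pi$. The main tool is a sharp comparison between an arbitrary planar random vector and a Gaussian vector with a randomly rescaled mean.
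\end{abstract}

\section{Introduction}

This paper studies the complex quadratic programming problem
\begin{align*}
\max_{\bx\in\C^n}~&~F(\bx):=\|\bA\bx+\bb\|_2^2\\ \tag{CQP}
\mbox{s.t.}~&~\ell_i\le|x_i|\le u_i,~~\arg(x_i)\in\mathcal A_i,~~i=1,2,\ldots,n,
\end{align*}
where
\begin{itemize}
\item[-] $\bA$ is a complex matrix and $\bb$ is a complex vector;
\item[-] $0\le\ell_i\le u_i$, and each $\mathcal A_i$ is a finite union of points and closed intervals.
\end{itemize}
Up to a sign and an additive constant, (CQP) is the concave case of the minimization problem of Lu, Liu, and Zhou \cite{LLZ}. It covers radar code design \cite{Maio}, virtual beamforming \cite{Hong}, and the design of reflecting surfaces \cite{Abey}; see Section \ref{sec:app}.

In \cite{LLZ}, the conventional SDR is enhanced with cuts derived from the modulus and argument constraints, and the result is used in a branch-and-bound algorithm. The cuts close much of the relaxation gap in simulations, but the size of the remaining gap is not bounded in terms of the optimal value, and the iteration bound is exponential. The same cuts have been studied further in \cite{Tight,Jiang,Xu}. This leaves a basic question. How much of the optimal value can a polynomial time method guarantee, if it makes the best possible use of the constraints?

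Answers are known when the constraint sets are highly symmetric. The SDR has ratio $2/\pi$ for real binary variables \cite{Nesterov}, $\pi/4$ for unit-modulus variables \cite{BNR,ZH,SZY}, and $M^2\sin^2(\pi/M)/(4\pi)$ for $M$-PSK with $M\geq3$ \cite{ZH,SZY}. The first two ratios are NP-hard to improve \cite{BRS}. For arcs, the guarantee of \cite{Maio} is measured against the conventional SDR, and any such guarantee must vanish as the arcs shrink (Proposition \ref{prop:gaps}).

The closest results for sets without symmetry are those of Khot and Naor on kernel clustering \cite{KN1,KN2}. There, all variables range over one finite set, and the quadratic form is the tensor product of a real kernel with an identity matrix. For centered kernels, they found the exact approximation threshold under the Unique Games Conjecture. It equals $27/(16\pi)$ for the cube roots of unity. For kernels that are not centered, they obtained the ratio $(1+3\pi/2)^{-1}\approx0.175$ and asked for the sharp thresholds \cite[Question 3]{KN2}. Problem (CQP) has neither the tensor structure nor the centering, and its sets may be infinite and different from each other.

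We answer the above question for the whole class (CQP). Throughout, let
$$\alpha_*:=\frac{27}{16\pi}=0.5371\ldots$$
Our contributions are the following.
\begin{itemize}
\item \emph{A Sharp Bound for All Constraint Sets.} An SDR that keeps the real moments of each variable has ratio at least $\alpha_*$, whatever the constraint sets in the plane are (Theorem \ref{thm:main}). The constant is attained by $3$-PSK. Thus no combination of modulus and argument constraints is worse than three equally spaced phases. For symmetric sets, the mean of the relaxed solution is removed by homogenization. This is not possible here, and the main work is a comparison inequality that handles the mean at no loss (Theorem \ref{thm:comp}).
\item \emph{An Algorithm That Is Optimal for Every Family of Constraints.} We round the SDR with a Gaussian procedure that has three complex parameters. On any given family of constraint sets, its ratio is the exact NP-hardness threshold (Theorem \ref{thm:opt}). The reduction adapts that of \cite{GRSW,BRS}. The principle of turning a bad instance for an SDR into a hardness proof goes back to Raghavendra \cite{Rag}, who worked with finite constraint satisfaction problems under the Unique Games Conjecture.
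\end{itemize}

\emph{Notation.} We identify $\C$ with $\mathbb R^2$ and write $\ip{\mathbf u}{\mathbf v}=\mathrm{Re}(\mathbf u^\dagger\mathbf v)$. The covariance of a complex random variable is its real $2\times2$ covariance matrix. For a compact set $\mathcal S\subset\C$, $h_{\mathcal S}(z)=\max_{y\in\mathcal S}\ip{y}{z}$ is its support function and $\mathrm{per}(\mathcal S)$ is the perimeter of its convex hull. The symbol $\bullet$ is the trace inner product, and $\nu^*$ is the optimal value of (CQP). The \emph{ratio} of a relaxation is $\nu^*$ divided by its optimal value. In running time statements, arithmetic and Gaussian sampling are taken to be exact.

\section{Signal Processing Applications of Problem (CQP)}\label{sec:app}

$\blacksquare$ \textbf{Unimodular radar code design} \cite{Maio}. The output signal-to-noise ratio is $\bx^\dagger\bQ\bx$, where $\bQ$ is a positive definite matrix determined by the disturbance covariance. The code satisfies $|x_i|=1$ and $|x_i-x_i^0|\le\delta$ for a unimodular reference code $\bx^0$. Hence $\bb=\mathbf0$, and $x_i$ lies on an arc of half-width $\theta=\arccos(1-\delta^2/2)$.

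$\blacksquare$ \textbf{Virtual beamforming} \cite{Hong}. The received power $\|\bA\bx\|_2^2$ is maximized under the per-antenna constraints $|x_i|\le u_i$. Quantized phase shifters, or shifters with a limited range, add argument constraints.

$\blacksquare$ \textbf{Reflecting surfaces} \cite{Abey}. Here $\bb$ is the direct path, and $x_i$ is the reflection coefficient of element $i$. In practical hardware the amplitude depends on the phase, so $x_i$ ranges over a planar set with no symmetry. Theorem \ref{thm:main} covers such sets as well.

The third application in \cite{LLZ}, MIMO detection, minimizes a convex function and is not treated here. It has no multiplicative guarantee, since it is NP-hard to decide whether its optimal value is zero.

\section{A Real SDR for Problem (CQP)}

\subsection{Conventional and Enhanced SDRs}

The conventional relaxation (CSDR) replaces $\bx\bx^\dagger$ by a Hermitian matrix $\bX\succeq\bx\bx^\dagger$ with $\ell_i^2\le X_{ii}\le u_i^2$, and it ignores the arguments. The enhanced relaxation (ECSDR) of \cite{LLZ} introduces $r_i$ for $|x_i|$ and adds the convex hulls of the constraints on $(x_i,r_i)$ and $(X_{ii},r_i)$. For a unit-modulus variable on an arc with center $\phi_i$ and half-width $\theta\le\pi/2$, its constraints amount to
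\begin{equation}\label{ecsdr}
X_{ii}=1,\qquad \mathrm{Re}(e^{-\ii\phi_i}x_i)\ge\cos\theta .
\end{equation}
Neither relaxation has a variable for $x_i^2$, so neither can tell in which direction $x_i$ is free to move.

\subsection{A Real SDR}

Since $F$ is convex, $\nu^*$ does not change if we restrict $x_i$ to
\begin{equation}\label{sets}
\mathcal S_i=\{re^{\ii\theta}\mid r\in\{\ell_i,u_i\},~\theta\in\mathcal A_i\}.
\end{equation}
View $\bx$ as a vector in $\mathbb R^{2n}$ and write $F(\bx)=[1;\bx]^\T\hat\bQ[1;\bx]$ with a real matrix $\hat\bQ\succeq\mathbf0$. We use the relaxation
\begin{align*}
\max_{\bM}~&~\hat\bQ\bullet\bM\\ \tag{RSDR}
\mbox{s.t.}~&~\bM=\begin{bmatrix}1&\bar\bx^\T\\ \bar\bx&\bX\end{bmatrix}\succeq\mathbf0,\qquad
\bM_i\in\mathrm{conv}\left\{[1;z][1;z]^\T\mid z\in\mathcal S_i\right\},~~i=1,2,\ldots,n,
\end{align*}
where $\bM_i$ is the $3\times3$ principal submatrix that corresponds to the constant and to $x_i$. For $M$-PSK this is the real enhanced SDR of \cite{Tight}. It is at least as tight as (ECSDR), because $\bM_i$ is the moment matrix of a random point $Z_i\in\mathcal S_i$ and one can take $r_i=\E|Z_i|$.

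Problem (RSDR) is a semidefinite program of polynomial size. Indeed, $\mathcal S_i$ is a finite union of points and arcs, and we assign a nonnegative measure to each piece, with total mass one. On an arc, $\bM_i$ depends linearly on the moments $t_k=\int e^{\ii k\theta}$, $|k|\le2$. These come from a nonnegative measure on $\{|\theta-\phi|\le\omega\}$, $0<\omega\le\pi$, if and only if the Hermitian Toeplitz matrices
$$[t_{j-k}]_{j,k=0}^2\qquad\text{and}\qquad\left[\tfrac12e^{-\ii\phi}t_{j-k+1}+\tfrac12e^{\ii\phi}t_{j-k-1}-t_{j-k}\cos\omega\right]_{j,k=0}^1$$
are positive semidefinite. This is the dual form of the description of trigonometric polynomials that are nonnegative on an interval \cite[Ch.~1]{Dumitrescu}.

\subsection{Relaxation Gap of (RSDR)}

\begin{theorem}\label{thm:main}
Let $\mathcal S_1,\ldots,\mathcal S_n$ be arbitrary nonempty compact subsets of $\C$, and let $\bA$ be complex-linear or merely real-linear. Every feasible point $\bM$ of (RSDR) satisfies
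$$\max_{x_i\in\mathcal S_i}F(\bx)\ \ge\ \frac{27}{16\pi}\,\hat\bQ\bullet\bM .$$
\end{theorem}

The constant is sharp by Proposition \ref{prop:gaps} below. To prove the theorem, we use one fixed real random variable $s$. Let $\tau=\sqrt5/3$, and let $s/\tau$ have the density
\begin{equation}\label{density}
\frac{e^{-t^2/2}}{\sqrt{2\pi}}\left(\frac15+\frac45\sqrt{\frac\pi2}\,|t|+\frac{\sqrt{\alpha_*}}{\tau}\,t\right).
\end{equation}
This function is positive, since $\frac45\sqrt{\pi/2}>1>\sqrt{\alpha_*}/\tau$. It has integral $1$, mean $\sqrt{\alpha_*}/\tau$, and second moment $9/5$. Therefore
\begin{equation}\label{moments}
\E s=\sqrt{\alpha_*},\qquad\E s^2=1 .
\end{equation}

\begin{theorem}\label{thm:comp}
Let $Y$ be a centered complex random variable with finite variance. Let $G$ be a centered Gaussian variable with the same covariance, independent of $s$. For every $m\in\C$ and every nonempty compact set $\mathcal S\subset\C$,
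\begin{equation}\label{comp}
\E\,h_{\mathcal S}(sm+G)\ \ge\ \sqrt{\alpha_*}\;\E\,h_{\mathcal S}(m+Y).
\end{equation}
\end{theorem}

The proof is in Appendices \ref{app:comp} and \ref{app:tri}. Equality holds if $m=0$ and $Y$ is uniform on the set $\mathcal S$ of cube roots of unity. The inequality is related to the theorem that the regular simplex has the least mean width among convex bodies whose smallest enclosing ellipsoid is the unit ball \cite{Schm}. Here no such normalization is available, and the mean is arbitrary.

Fix a feasible $\bM$. Let $\bxi$ be a centered Gaussian vector with real covariance $\bX-\bar\bx\bar\bx^\T$, and put
$$\bmu=\bA\bar\bx+\bb,\qquad\bg=\bA\bxi,\qquad V=\hat\bQ\bullet\bM=\|\bmu\|_2^2+\E\|\bg\|_2^2 .$$
Write $\bA^\dagger$ for the adjoint of $\bA$, and let $m_i=(\bA^\dagger\bmu)_i$, $G_i=(\bA^\dagger\bg)_i$, and $h_i=h_{\mathcal S_i}$. Define
\begin{equation}\label{N}
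N(\ba):=\max_{x_i\in\mathcal S_i}\ip{\ba}{\bA\bx+\bb}=\ip{\ba}{\bb}+\sum_{i=1}^nh_i\left((\bA^\dagger\ba)_i\right).
\end{equation}
Then $\sqrt{\nu^*}=\max_{\|\ba\|_2\le1}N(\ba)$, and $N$ is Lipschitz with constant $\sqrt{\nu^*}$.

\begin{lemma}\label{lem:local}
There are centered random variables $Y_i$, with finitely many values and the same covariance as $G_i$, such that
$\ip{\bmu}{\bb}+\sum_i\E h_i(m_i+Y_i)\ge V$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, there is a finitely valued $Z_i\in\mathcal S_i$ with mean $\bar x_i$ and the covariance of $\xi_i$. Write $G_i=T_i\xi_i+R_i$, where $T_i$ is real-linear and $R_i$ is independent of $\xi_i$. Put $Y_i=T_i(Z_i-\bar x_i)+R_i'$, where $R_i'$ is centered, finitely valued, independent of $Z_i$, and has the covariance of $R_i$. Then
$$\E h_i(m_i+Y_i)\ge\E\ip{Z_i}{m_i+Y_i}=\ip{\bar x_i}{m_i}+\E\ip{\xi_i}{G_i}.$$
The right-hand sides sum to $\ip{\bA\bar\bx}{\bmu}+\E\|\bg\|_2^2=V-\ip{\bmu}{\bb}$.
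\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $s$ independent of $\bg$. By \eqref{moments}, \eqref{comp}, \eqref{N}, and Lemma \ref{lem:local},
\begin{equation}\label{key}
\E N(s\bmu+\bg)=\sqrt{\alpha_*}\ip{\bmu}{\bb}+\sum_i\E h_i(sm_i+G_i)\ge\sqrt{\alpha_*}\,V .
\end{equation}
Since $\E\|s\bmu+\bg\|_2^2=V$, the left-hand side is at most $\sqrt{\nu^*V}$.
\end{proof}

The theorem has a form that does not mention the objective. It says that a transmit covariance which is realizable antenna by antenna is realizable jointly, up to $2.70$ dB.

\begin{corollary}
For every feasible $\bM$, there is a random vector $\bx\in\prod_i\mathcal S_i$ with $\E[1;\bx][1;\bx]^\T\succeq\alpha_*\bM$.
\end{corollary}
\begin{proof}
The symmetric matrices that are dominated by such an expectation form a closed convex set. A hyperplane that separates $\alpha_*\bM$ from this set has a positive semidefinite normal $\hat\bQ$, which contradicts Theorem \ref{thm:main}.
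\end{proof}

\section{Proposed Approximation Algorithm}

\subsection{Proposed Algorithm}

From now on, $\bA$ is complex-linear and the sets have the form \eqref{sets}.

\textbf{Random Direction.} Let $\hat\bmu=\bmu/\|\bmu\|_2$ and $\hat\bg=\bg/(\E\|\bg\|_2^2)^{1/2}$, with $\mathbf0/0=\mathbf0$. Let $\hat\bg'$ be an independent copy of $\hat\bg$. For $\bp=(p_0,p_1,p_2)\in\C^3$, put
$$\ba(\bp)=p_0\hat\bmu+p_1\hat\bg+p_2\hat\bg',\qquad\text{so that}\qquad\E\|\ba(\bp)\|_2^2\le\|\bp\|_2^2 .$$

\textbf{Rounding Rule.} Given $\ba$, take a maximizer $\bx$ in \eqref{N}. This is done one coordinate at a time, by maximizing a linear function over $\mathcal S_i$. It gives $\|\ba\|_2\sqrt{F(\bx)}\ge N(\ba)$.

\medskip
\noindent\textbf{Algorithm 1: RSDR Rounding for Problem (CQP)}
\begin{enumerate}
\item Given $\epsilon>0$, solve (RSDR) to obtain a feasible $\bM$ with $V\ge(1-\epsilon)\nu^*$.
\item For each $\bp$ in an $\epsilon$-net of the unit ball of $\C^3$, draw $\lceil5/\epsilon\rceil$ independent samples of $\ba(\bp)$ and round each of them.
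\item Return the rounded point with the largest value of $F$.
\end{enumerate}
\medskip

The net has $O(\epsilon^{-6})$ points. Thus the algorithm solves one semidefinite program and then does a polynomial amount of sampling.

\subsection{Approximation Ratio and Optimality}

For an instance and a feasible $\bM$ with $V>0$, let
$$\rho(\bM)=V^{-1/2}\max_{\|\bp\|_2\le1}\E N(\ba(\bp)).$$
For a family $\mathfrak S$ of sets of the form \eqref{sets}, let $\alpha(\mathfrak S)$ be the infimum of $\rho(\bM)^2$ over all instances whose sets belong to $\mathfrak S$ and all such $\bM$.

\begin{theorem}\label{thm:opt}
For every family $\mathfrak S$, the following hold.
\begin{enumerate}
\item $\alpha(\mathfrak S)\ge27/(16\pi)$.
\item On every instance with sets in $\mathfrak S$, Algorithm 1 returns a feasible point with $F(\bx)\ge(\alpha(\mathfrak S)-5\epsilon)\nu^*$ with probability at least $0.99$.
\item If $\alpha(\mathfrak S)<\alpha'\le1$, it is NP-hard to approximate $\nu^*$ within the ratio $\alpha'$ on instances with sets in $\mathfrak S$.
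\end{enumerate}
\end{theorem}

The last part rests on the next proposition, which is proved in Appendix \ref{app:hard}.

\begin{proposition}\label{prop:hard}
Fix sets $\mathcal S_1,\ldots,\mathcal S_n$, numbers $\beta,m_1,\ldots,m_n\in\C$, and centered, finitely valued complex random variables $Y_1,\ldots,Y_n$. Let $G_i,G_i'$ be independent centered Gaussian variables with the covariance of $Y_i$. Put
\begin{align*}
c&=\max_{|p_0|^2+|p_1|^2\le1}\Big\{\ip{p_0}{\beta}+\sum_i\E h_i(p_0m_i+p_1Y_i)\Big\},\\
d&=\max_{\|\bp\|_2\le1}\Big\{\ip{p_0}{\beta}+\sum_i\E h_i(p_0m_i+p_1G_i+p_2G_i')\Big\}.
\end{align*}
If $d<c$, then it is NP-hard to approximate $\nu^*$ within any ratio larger than $(d/c)^2$ on instances whose sets are among $\mathcal S_1,\ldots,\mathcal S_n$. If $\beta=0$, these instances have $\bb=\mathbf0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
1) We have $s\bmu+\bg=\ba(\bp)$ for $\bp=(s\|\bmu\|_2,(\E\|\bg\|_2^2)^{1/2},0)$, and $\E\|\bp\|_2\le\sqrt V$. Since $N$ is positively homogeneous, $\E N(s\bmu+\bg)\le\rho(\bM)V$. Now use \eqref{key}.

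2) Write $\alpha=\alpha(\mathfrak S)\le1$ and assume $5\epsilon<\alpha$. As $N$ is Lipschitz, some point $\bp$ of the net satisfies
$$\E N(\ba(\bp))\ge\sqrt{\alpha V}-\epsilon\sqrt{\nu^*}\ge(\sqrt\alpha-2\epsilon)\sqrt{\nu^*}.$$
By the Cauchy--Schwarz inequality, the rounded point has $\E F(\bx)\ge(\alpha-4\epsilon)\nu^*$. Since $F(\bx)\le\nu^*$, each sample reaches $(\alpha-5\epsilon)\nu^*$ with probability at least $\epsilon$. All samples fail with probability at most $e^{-5}$.

3) Choose an instance and a point $\bM$ with $\rho(\bM)^2<\alpha'$. Apply Proposition \ref{prop:hard} to $\beta=\hat\bmu^\dagger\bb$, the numbers $m_i/\|\bmu\|_2$, and the variables $Y_i/(\E\|\bg\|_2^2)^{1/2}$ from Lemma \ref{lem:local}. By \eqref{N}, $d=\rho(\bM)\sqrt V$. The choice $p_0=\|\bmu\|_2/\sqrt V$, $p_1=(\E\|\bg\|_2^2/V)^{1/2}$ and Lemma \ref{lem:local} give $c\ge\sqrt V$.
\end{proof}

Proposition \ref{prop:hard} also gives explicit bounds. For a standard circular complex Gaussian variable $G$, Cauchy's perimeter formula yields
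\begin{equation}\label{cauchy}
\E h_{\mathcal S}(G)=\frac{\mathrm{per}(\mathcal S)}{4\sqrt\pi}.
\end{equation}

\begin{corollary}\label{cor:hard}
Even with $\bb=\mathbf0$, it is NP-hard to achieve
\begin{enumerate}
\item any ratio larger than $M^2\sin^2(\pi/M)/(4\pi)$ for $M$-PSK with $M\ge3$, and in particular any ratio larger than $27/(16\pi)$ for $3$-PSK;
\item the ratio $0.611$ for radar code design with $\delta=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Proposition \ref{prop:hard} with one set $\mathcal S$, $\beta=m_1=0$, and a variable $Y$ with $\E Y=\E Y^2=0$ and $\E|Y|^2=1$. Then $d$ is given by \eqref{cauchy} and $c\ge\E h_{\mathcal S}(Y)$. For $M$-PSK, take $Y$ uniform on $\mathcal S$.

For $\delta=1$, the set is the arc $|\arg z|\le\pi/3$, with $\mathrm{per}(\mathcal S)=2\pi/3+\sqrt3$. Let $Z$ equal $1$ with probability $0.16$, and each of $e^{\pm\ii\pi/3}$ with probability $0.42$. Obtain $Y$ by centering the real and imaginary parts of $Z$ and scaling each to variance $1/2$. Then $c\ge\E\ip{Z}{Y}=\sqrt{0.42}\,(\sqrt3/2+0.2)$, so $(d/c)^2<0.6104$. Adding a tiny multiple of the identity makes $\bA^\dagger\bA$ positive definite.
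\end{proof}

\section{Comparison of the Three Relaxations}

The following proposition is proved in Appendix \ref{app:gaps}.

\begin{proposition}\label{prop:gaps}
Over all radar code design instances with $\delta\le\sqrt2$, the infimum of the ratio is $0$ for (CSDR) and $1/\pi$ for (ECSDR). Over all $3$-PSK instances, the infimum of the ratio of (RSDR) is $27/(16\pi)$.
\end{proposition}

Hence the cuts of \cite{LLZ} change the worst-case loss for the radar problem from unbounded to $4.97$ dB, and (RSDR) brings it to at most $2.70$ dB. By Corollary \ref{cor:hard}, a loss of $2.13$ dB is unavoidable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Since $\rho(\bM)^2\le\nu^*/V$, the proposition also shows that $\alpha(\mathfrak S)=27/(16\pi)$ for every family that contains $3$-PSK.

\section{Conclusions}

The polynomial time approximation threshold of problem (CQP) is $27/(16\pi)$, and one rounding algorithm attains the threshold of every subclass defined by a family of constraint sets. Two questions remain. We have no closed form of $\alpha(\mathfrak S)$ for a single arc. We also do not know whether the regular simplex is still the worst set when each variable lies in $\mathbb R^d$ with $d\ge3$. The reduction to triangles below is special to the plane.

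\appendices

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

\textbf{Reduction to triangles.} The difference of the two sides of \eqref{comp} depends only on the convex hull of $\mathcal S$. It is continuous in the Hausdorff metric and additive under Minkowski sums. It is invariant under translations, because $\E s=\sqrt{\alpha_*}$.

Every convex polygon is a Minkowski sum of triangles and segments. (This is classical. The edge vectors sum to zero, so some two or three of them are positively dependent. Subtract the largest possible multiple of this dependence and repeat.) By continuity, we may thus assume that $\mathcal S=\{v_1,v_2,v_3\}$ spans a nondegenerate triangle and that the covariance of $Y$ is nonsingular.

In this appendix, put $m_j=\ip{v_j}{m}$, $G_j=\ip{v_j}{G}$, and $W_j=\ip{v_j}{m+Y}$. Let $(j,k,l)$ run over the cyclic orders of $(1,2,3)$. Let $t$ be a standard normal variable independent of $G$, and let
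$$U_j=\tau tm_j+G_j .$$
The $U_j$ are the vertices of a nondegenerate triangle in $L^2$. Let $\pi a_j$ be its angle at $U_j$, so that $\sum_ja_j=1$. Let
$$L_j=\|U_k-U_l\|_{L^2},\qquad x_j=\E[t(U_k-U_l)]/L_j=\tau(m_k-m_l)/L_j .$$
Thus $x_j$ is the inner product of the unit vector along side $j$ with the projection of $t$ onto the plane of the triangle. This projection has norm at most one.

\textbf{The left-hand side.} By \eqref{density},
$$\E h_{\mathcal S}(sm+G)=\E\Big[\Big(e(t)+\frac{\sqrt{\alpha_*}}\tau t\Big)\max_jU_j\Big],\qquad e(t)=\frac15+\frac45\sqrt{\frac\pi2}|t| .$$
The variable $U_j$ is the largest with probability $(1-a_j)/2$. Gaussian integration by parts therefore gives $\E[t\max_jU_j]=\tau\sum_j(1-a_j)m_j/2$. Since $e$ is even,
$$\E[e(t)\max_jU_j]=\tfrac12\E[e(t)(\max_jU_j-\min_jU_j)]=\tfrac14\sum_j\E[e(t)|U_k-U_l|].$$
Two standard normal variables with correlation $x$ satisfy $\E|tt'|=\frac2\pi(\sqrt{1-x^2}+x\arcsin x)$. Hence
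\begin{equation}\label{lhs}
\E h_{\mathcal S}(sm+G)=\sqrt{\alpha_*}\sum_j\frac{1-a_j}2m_j+\frac1{\sqrt{8\pi}}\sum_jL_j\Lambda(x_j),
\end{equation}
where
$$\Lambda(x)=\frac15+\frac45\left(\sqrt{1-x^2}+x\arcsin x\right).$$

\textbf{The right-hand side.} All real numbers $w_1,w_2,w_3$ satisfy
\begin{equation}\label{ellipse}
\max_jw_j\le\sum_j\frac{1-a_j}2w_j+\frac12\Big[\prod_j(1-a_j)\sum_j\frac{(w_k-w_l)^2}{a_j}\Big]^{1/2}.
\end{equation}
To see this, put $d_j=w_k-w_l$ and $\kappa=(0,a_3-1,1-a_2)$. Then $2w_1-\sum_j(1-a_j)w_j=\sum_j\kappa_jd_j$. Since $\sum_jd_j=0$, we may subtract from $\kappa$ its mean under the weights $a_j$. Its variance under these weights is
$$a_2(1-a_3)^2+a_3(1-a_2)^2-(a_3-a_2)^2=\prod_j(1-a_j).$$
The Cauchy--Schwarz inequality now bounds $w_1$ as claimed, and the other indices are symmetric.

Next, $\E(W_k-W_l)^2=L_j^2+(1-\tau^2)(m_k-m_l)^2=L_j^2(1+\frac45x_j^2)$. By \eqref{ellipse} and Jensen's inequality,
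\begin{equation}\label{rhs}
\E h_{\mathcal S}(m+Y)\le\sum_j\frac{1-a_j}2m_j+\frac12\Big[\prod_j(1-a_j)\sum_j\frac{L_j^2}{a_j}\Big(1+\frac45x_j^2\Big)\Big]^{1/2}.
\end{equation}
The linear terms of \eqref{lhs} and of $\sqrt{\alpha_*}$ times \eqref{rhs} agree. This is why the odd factor in \eqref{density} was chosen to be linear. As $2\pi\alpha_*=27/8$, the theorem follows from the next lemma.

\begin{lemma}\label{lem:tri}
Let a nondegenerate triangle have angles $\pi a_j$ and opposite sides $L_j\mathbf t_j$, where $\|\mathbf t_j\|_2=1$ and $\sum_jL_j\mathbf t_j=\mathbf0$. Let $\|\mathbf w\|_2\le1$ and $x_j=\mathbf t_j^\T\mathbf w$. Then
\begin{equation}\label{tri}
\frac{27}8\prod_j(1-a_j)\sum_j\frac{L_j^2}{a_j}\Big(1+\frac45x_j^2\Big)\le\Big(\sum_jL_j\Lambda(x_j)\Big)^2 .
\end{equation}
\end{lemma}

\section{Proof of Lemma \ref{lem:tri}}\label{app:tri}

By scaling and continuity, assume $\sum_jL_j=1$ and $a_1<a_2<a_3$. Since $L_j$ is proportional to $\sin\pi a_j$, we have $L_1<L_2<L_3<1/2$, and $f_j:=L_j/a_j$ is decreasing in $j$. Put
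$$e_2=a_1a_2+a_1a_3+a_2a_3,\qquad e_3=a_1a_2a_3,\qquad q=\frac{e_3}{e_2},\qquad\varrho=\frac{27}8\prod_j(1-a_j)=\frac{27}8e_2(1-q).$$
As $1/q=\sum_j1/a_j\ge9$, we can write $q=(1-z^2)/(9-z^2)$ with $0\le z<1$. Define
$$Z=1-9q=\frac{8z^2}{9-z^2},\qquad\eta=\frac{Z(29-4Z)}{160},\qquad\beta=\frac{27}{(9-z^2)(3-z)}-1 .$$
Let $\lambda_+$ and $\lambda_-$ be the maximum and the minimum of $\sum_jL_jf_jv_j^2/\sum_jL_jv_j^2$ over real $\mathbf v\ne\mathbf0$ with $\sum_jL_jv_j=0$. We will prove that
\begin{equation}\label{three}
\text{(a)}~~\varrho\lambda_+\le1+\beta,\qquad\text{(b)}~~\varrho\lambda_-\ge\tfrac45,\qquad\text{(c)}~~\varrho\sum_jL_jf_j\le1-\eta .
\end{equation}
These estimates reduce \eqref{tri} to an inequality in the single shape parameter $z$.

The extremal vectors have $v_j$ proportional to $1/(f_j-\lambda)$. Hence $\lambda_\pm$ are the roots of
\begin{equation}\label{secular}
\sum_j\frac{L_j}{f_j-\lambda}=0 .
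\end{equation}
It follows that $f_3<\lambda_-<f_2<\lambda_+<f_1$ and $\lambda_+\lambda_-=f_1f_2f_3$.

\textbf{Step 1: Replacing the sine by polynomials.} Put $u_j=a_j(1-a_j)$, so that $u_1<u_2<u_3$. Euler's product gives, for $u=a(1-a)$,
$$\sin\pi a=\pi u\prod_{r\ge1}\Big(1+\frac u{r(r+1)}\Big)=\pi u\left(1+u+u^2P(u)\right),$$
where the power series $P$ has nonnegative coefficients. Therefore both
$$\omega_j=\frac{\sin\pi a_j}{u_j}\qquad\text{and}\qquad\omega_j=\frac{\sin\pi a_j}{u_j(1+u_j)}$$
are increasing in $j$.

For either choice and $0\le t\le1$, let $L_j(t)$ be proportional to $L_j\omega_j^{-t}$ with sum one, keeping the $a_j$ fixed. At $t=1$, the weights are proportional to $u_j$ or to $u_j(1+u_j)$. The functions $1-a$ and $(1-a)(1+u)=1-2a^2+a^3$ decrease on $[0,1]$. So at both ends of the path, and hence along it, $L_j(t)$ increases in $j$ and $f_j(t)=L_j(t)/a_j$ decreases in $j$.

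Write $\mathrm{Cov}$ for the covariance under the weights $L_j(t)$. Oppositely ordered sequences have nonpositive covariance, so
$$\frac{d}{dt}\sum_jL_jf_j=-2\,\mathrm{Cov}(f,\log\omega)\ge0 .$$
Next, the substitution $d_j=L_jv_j$ gives
$$\frac1{\lambda_+}=\min\Big\{\sum_j\frac{d_j^2}{L_j}~\Big|~\sum_jd_j=0,~\sum_j\frac{d_j^2}{a_j}=1\Big\}.$$
The minimizer is unique up to sign, so $\frac d{dt}\lambda_+^{-1}=\mathrm{Cov}(v^2,\log\omega)$ at the extremal $\mathbf v$. Here $v_2$ and $v_3$ have the sign opposite to $v_1$, and $|v_2|\ge|v_3|$. Also $L_1|v_1|\ge L_2|v_2|$, so $|v_1|\ge|v_2|$. The covariance is thus nonpositive. We conclude that $\sum_jL_jf_j$ and $\lambda_+$ are both bounded above by their values at $t=1$.

\textbf{Step 2: Proof of (a).} Use the first choice of $\omega$, for which $L_j(1)=u_j/(2e_2)$. With $\lambda=(1-\nu)/(2e_2)$, equation \eqref{secular} becomes $\sum_ju_j/(\nu-a_j)=0$, that is,
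$$2\nu^2-(1+3q)\nu+2q=0 .$$
The smaller root is $\nu=(1-z)/(3-z)$. Hence $\varrho\lambda_+\le\frac{27}{16}(1-q)(1-\nu)=1+\beta$.

\textbf{Step 3: Proof of (b).} Use the first choice again. Since $L_3<1/2$,
$$\sum_j\frac{L_j}{\omega_j}\ge\frac{1-L_3}{\omega_2}+\frac{L_3}{\omega_3}\ge\frac12\Big(\frac1{\omega_2}+\frac1{\omega_3}\Big)\ge\frac1{\sqrt{\omega_2\omega_3}} .$$
Thus $L_2L_3\ge L_2(1)L_3(1)$. Together with $\lambda_-\ge f_2f_3$, this gives
$$\varrho\lambda_-\ge\varrho\,\frac{(1-a_2)(1-a_3)}{4e_2^2}=\frac{27}{32}\,\frac{(1-q)^2}{1-a_1}.$$
From $1/q\ge1/a_1+4/(1-a_1)$ we get $1-q\ge(1+a_1)^2/(1+3a_1)$. Moreover, for $a\ge0$,
$$20(1+a)^4-19(1+3a)^2(1-a)\ge1-15a+63a^2>0 .$$
Hence $\varrho\lambda_-\ge\frac{27}{32}\cdot\frac{19}{20}>\frac45$.

\textbf{Step 4: Proof of (c).} Use the second choice of $\omega$. Put $\psi_j=1-2a_j^2+a_j^3$ and $K=1+e_2-q\ge1$. Then
$$\sum_ja_j\psi_j=2e_2K,\qquad\psi_j-\psi_k=(a_k-a_j)\left(K-(a_l-q)\right),$$
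where $\{j,k,l\}=\{1,2,3\}$. With $w_l=a_ja_k(a_j-a_k)^2$, Lagrange's identity gives, at $t=1$,
$$\sum_jL_jf_j=\frac{\sum_ja_j\psi_j^2}{(2e_2K)^2}=1+\frac1{4e_2^2}\sum_lw_l\Big(1-\frac{a_l-q}K\Big)^2 .$$
We have $\sum w_l=e_2+3e_3-4e_2^2$, $\sum w_la_l=e_3(2-6e_2)$, and $\sum w_la_l^2=e_3(e_2-9e_3)$. These imply
$$\sum_lw_l(a_l-q)=e_3(1-2e_2-3q),\qquad\sum_lw_l(a_l-q)^2=e_3(1-q)(e_2-3q).$$
In particular $e_2\ge3q$. We obtain $\varrho\sum_jL_jf_j\le\frac{27}{32}(1-q)(1+3q-q\Theta)$, where
$$\Theta=\frac{2(1-2e_2-3q)}K-\frac{(1-q)(e_2-3q)}{K^2}\ge\frac{2-5e_2-3q}K .$$
Schur's inequality $1-4e_2+9e_3\ge0$ says that $e_2\le1/(3+Z)$. Therefore
$$2-5e_2-3q\ge\frac{Z(8+Z)}{3(3+Z)},\qquad K\le1+\frac1{3+Z}-\frac{1-Z}9\le\frac54,$$
where the last bound follows from convexity in $Z\in[0,1]$. Since $(8+Z)^2/(3+Z)\ge81/4$ on $[0,1]$,
$$1-\varrho\sum_jL_jf_j\ge\frac{Z(4+Z)}{32}+\frac{(1-Z)(8+Z)}{96}\cdot\frac{4Z(8+Z)}{15(3+Z)}\ge\frac{Z(4+Z)}{32}+\frac{9Z(1-Z)}{160}=\eta .$$

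\textbf{Step 5: Reduction to two scalars.} Let $y=\frac45\sum_jL_jx_j^2\in[0,\frac45]$, and let $\mathcal L$ be the left-hand side of \eqref{tri}. Since $\sum_jL_jx_j=0$, (a) and (c) give
$$\mathcal L\le1+y+(\beta y-\eta).$$
Now write $\mathbf I-\mathbf w\mathbf w^\T=\sum_r\mathbf w_r\mathbf w_r^\T$, and apply (b) to $v_j=\mathbf t_j^\T\mathbf w_r$ for each $r$. This gives $\varrho\sum_jL_jf_j(1-x_j^2)\ge\frac45-y$, and hence
$$\mathcal L\le\tfrac95(1-\eta)-\tfrac45\left(\tfrac45-y\right)=1+y+\left(\tfrac4{25}-\tfrac95\eta-\tfrac15y\right).$$
On the other side, $\Lambda''(x)=\frac45(1-x^2)^{-1/2}$, so $\Lambda(x)\ge1+\frac45(x^2/2+x^4/24)$. By Jensen's inequality, $\sum_jL_j\Lambda(x_j)\ge1+y/2+5y^2/96$. The right-hand side of \eqref{tri} is thus at least $1+y+\frac{17}{48}y^2$. It remains to show that, for each $y\ge0$, at least one of
$$P_1=\tfrac{17}{48}y^2-\beta y+\eta,\qquad P_2=\tfrac{17}{48}y^2+\tfrac15y+\tfrac95\eta-\tfrac4{25}$$
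is nonnegative.

\textbf{Step 6: The case $z\le1/2$.} The function
$$\frac{\beta^2}Z=\frac{(9+3z-z^2)^2}{8(9-z^2)(3-z)^2}$$
increases in $z$ and is less than $0.241$ at $z=1/2$. Also $Z\le8/35$, so $\eta\ge0.175Z$. Hence $\beta^2\le\frac{17}{12}\eta$, and $P_1\ge0$ for all $y$.

\textbf{Step 7: The case $z\ge1/2$.} Now $Z\ge8/35$, so $\eta\ge0.04$. With $z=(1+t)/2$ and $0\le t\le1$,
$$1280(9-z^2)^2(3-z)\left(4\eta+\tfrac3{40}-\beta\right)=295+401t+12838t^2-11486t^3-445t^4+445t^5>0 .$$
Therefore $P_1\ge R(\eta,y):=\frac{17}{48}y^2-\frac3{40}y+\eta(1-4y)$. For $\eta=0.04$ and $\eta=0.0425$, the quadratic $R(\eta,\cdot)$ has a negative discriminant, because $0.235^2<\frac{17}{12}(0.04)$ and $0.245^2<\frac{17}{12}(0.0425)$. As $R$ is affine in $\eta$, we get $R\ge0$ if $\eta\le0.0425$, and also if $y\le1/4$. Three cases with $y>1/4$ and $\eta>0.0425$ remain.
\begin{itemize}
\item If $\eta\ge0.05$, then $P_2\ge\frac{17}{768}+0.05+0.09-0.16>0$.
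\item If $y\ge0.28$, then $P_2\ge0.0277+0.056+0.0765-0.16>0$.
\item If $\eta\le0.05$ and $y\le0.28$, then $R(\eta,y)\ge R(0.05,y)\ge R(0.05,0.28)>0.0007$.
\end{itemize}
This proves Lemma \ref{lem:tri}, and with it Theorem \ref{thm:comp}.

\section{Proof of Proposition \ref{prop:hard}}\label{app:hard}

We use the hardness of Smooth Label Cover \cite{GRSW}, in the form of \cite[Theorem 2.1]{BRS}. An instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{ev},\pi_{ew}:\{1,\ldots,R\}\to\{1,\ldots,R'\}$ for each edge $e=(v,w)$. A labeling $(r_v)$ satisfies $e$ if $\pi_{ev}(r_v)=\pi_{ew}(r_w)$. For all $\zeta,\gamma>0$ there are constants $R,R'$ and $t=t(\zeta)$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three further properties.
\begin{itemize}
\item For each $v$ and $r\ne r'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(r)=\pi_{ev}(r')$.
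\item Every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements.
\item A fraction $\phi$ of the vertices spans at least a fraction $\phi^2/2$ of the edges.
\end{itemize}

\textbf{The test.} Realize the $Y_i$ on one finite probability space $\Omega$, and let $\omega\in\Omega^R$ have independent coordinates. For $p_0\in\C$ and $a\in\C^R$, put
$$\Psi(p_0,a)=\ip{p_0}{\beta}+\sum_i\E_\omega h_i\Big(p_0m_i+\sum_ra(r)Y_i(\omega_r)\Big).$$
Then $\Psi\le K(|p_0|^2+\|a\|_2^2)^{1/2}$ for a constant $K$ that does not depend on $R$.

The sum over $r$ has the same covariance as $p_1G_i+p_2G_i'$ if $|p_1|^2+|p_2|^2=\|a\|_2^2$ and $p_1^2+p_2^2=\sum_ra(r)^2$. Such $p_1,p_2$ exist, since $|\sum_ra(r)^2|\le\|a\|_2^2$. Fix $\epsilon>0$. The $h_i$ are Lipschitz, so Lindeberg's central limit theorem gives $\delta>0$, independent of $R$ and $p_0$, such that
\begin{equation}\label{clt}
\|a\|_2\le1/\epsilon,~\|a\|_\infty<\delta\quad\Longrightarrow\quad\Psi(p_0,a)\le d\,(|p_0|^2+\|a\|_2^2)^{1/2}+\epsilon .
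\end{equation}
Choose $\zeta=\epsilon^8\delta^4/64$, and then $\gamma=\epsilon^8\delta^4/(1024t^4)$.

\textbf{The instance.} Let $\mathcal H$ be the space of families $(a_v)_{v\in\mathcal V}$, $a_v\in\C^R$, such that
\begin{equation}\label{H}
\sum_{r\in\pi_{ev}^{-1}(j)}a_v(r)=\sum_{r\in\pi_{ew}^{-1}(j)}a_w(r)\qquad\text{for all }e=(v,w)\text{ and all }j .
\end{equation}
Give $\ba=(p_0,(a_v))\in\C\oplus\mathcal H$ the squared norm $|p_0|^2+\E_v\|a_v\|_2^2$, where $v$ is uniform. Introduce variables $x_{v,i,\omega}\in\mathcal S_i$. Define a complex-linear map $\bA$ and a vector $\bb$ by
$$\ip{\ba}{\bA\bx+\bb}=\ip{p_0}{\beta}+\E_v\sum_i\E_\omega\Big\langle x_{v,i,\omega},\,p_0m_i+\sum_ra_v(r)Y_i(\omega_r)\Big\rangle .$$
This instance has polynomial size and can be computed to any needed precision in polynomial time. By \eqref{N},
$$\sqrt{\nu^*}=\max_{\|\ba\|\le1}\E_v\Psi(p_0,a_v).$$
If a labeling satisfies all edges, let $a_v$ be $p_1$ times the coordinate vector of $r_v$. Then \eqref{H} holds, so $\sqrt{\nu^*}\ge c$.

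\textbf{Soundness.} Suppose that no labeling satisfies a fraction $\zeta$ of the edges, and let $\|\ba\|\le1$. Put
$$\mathcal V_0=\{v\mid\|a_v\|_2\le1/\epsilon,~\|a_v\|_\infty\ge\delta\}.$$
We claim that $|\mathcal V_0|\le\epsilon^2|\mathcal V|$. The argument is that of \cite[Section 3.3]{BRS}. Suppose the claim fails. For $v\in\mathcal V_0$, let
$$I_v=\{r\mid|a_v(r)|\ge\delta/2\},\qquad J_v=\{r\mid|a_v(r)|\ge\delta/(4t)\}.$$
Then $|I_v|\le4/(\epsilon\delta)^2$ and $|J_v|\le16t^2/(\epsilon\delta)^2$. The set $\mathcal V_0$ spans at least a fraction $\epsilon^4/2$ of the edges. By the choice of $\gamma$, at least a fraction $\epsilon^4/4$ of all edges $e=(v,w)$ lie in $\mathcal V_0$ and have $\pi_{ev}$ and $\pi_{ew}$ injective on $J_v$ and $J_w$.

For such an edge, take $r$ with $|a_v(r)|\ge\delta$, and put $j=\pi_{ev}(r)$. The left-hand side of \eqref{H} has modulus at least $3\delta/4$. On the right-hand side, at most one index lies in $J_w$, and the others contribute at most $\delta/4$. So $j\in\pi_{ew}(I_w)$. Independent uniform labels from the sets $I_v$ therefore satisfy an expected fraction at least $(\epsilon^4/4)(\epsilon\delta)^4/16=\zeta$ of the edges. This contradiction proves the claim.

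At most a fraction $\epsilon^2$ of the vertices have $\|a_v\|_2>1/\epsilon$. So \eqref{clt} applies to all but a fraction $2\epsilon^2$ of the vertices, and the Cauchy--Schwarz inequality gives $\sqrt{\nu^*}\le d+\epsilon+\sqrt2K\epsilon$. As $\epsilon$ is arbitrary, the proposition follows.

\section{Proof of Proposition \ref{prop:gaps}}\label{app:gaps}

\textbf{Upper bounds.} Let $\bb=\mathbf0$, let all sets equal $\mathcal S$, and let $\bA$ have independent standard circular Gaussian columns $\mathbf c_1,\ldots,\mathbf c_n\in\C^m$. We let $n\to\infty$ first and then $m\to\infty$. By \eqref{N}, \eqref{cauchy}, and the uniform law of large numbers on the unit sphere,
$$\nu^*/n^2\to\mathrm{per}(\mathcal S)^2/(16\pi).$$
Let $\bm\Gamma$ be the Gram matrix of the vectors $\mathbf c_i/\|\mathbf c_i\|_2$, and let $\mathbf B=\sum_i\mathbf c_i\mathbf c_i^\dagger/\|\mathbf c_i\|_2$. Then
$$\mathrm{Trace}(\bA\bm\Gamma\bA^\dagger)=\mathrm{Trace}(\mathbf B^2)\ge\frac1m\Big(\sum_i\|\mathbf c_i\|_2\Big)^2=(1-o(1))n^2 .$$

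For the arc $|\arg z|\le\theta\le\pi/2$, we have $\mathrm{per}(\mathcal S)=2\theta+2\sin\theta$. The point $\bx=\mathbf0$, $\bX=\bm\Gamma$ is feasible for (CSDR). The point $x_i=\cos\theta$, $\bX=\bx\bx^\dagger+\sin^2\theta\,\bm\Gamma$ satisfies \eqref{ecsdr}. In the limit, the two ratios are therefore at most
$$\frac{(\theta+\sin\theta)^2}{4\pi}\qquad\text{and}\qquad\frac{(\theta+\sin\theta)^2}{4\pi\sin^2\theta}.$$
These tend to $0$ and $1/\pi$ as $\theta\to0$. An arbitrarily small perturbation makes $\bA^\dagger\bA$ positive definite.

For $3$-PSK, take the real moment matrix of a circular Gaussian vector with Hermitian covariance $\bm\Gamma$. Each coordinate has mean zero and covariance $\mathbf I/2$, as does the uniform distribution on $\mathcal S$. So this matrix is feasible for (RSDR), and the limiting ratio is at most $(3\sqrt3)^2/(16\pi)=\alpha_*$.

\textbf{Lower bounds.} For (RSDR), use Theorem \ref{thm:main}. For (ECSDR), substitute $x_i=e^{\ii\phi_i}(\cos\theta+\ii z_i\sin\theta)$, so that $z_i=\pm1$ gives the endpoints of the arc. Under this substitution, a feasible point becomes a Hermitian moment matrix $\mathbf Z\succeq\mathbf0$ of $[1;\mathbf z]$. By \eqref{ecsdr}, its diagonal entries are at most one. Its value is $\bQ'\bullet\mathbf Z$ for some Hermitian $\bQ'\succeq\mathbf0$.

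Since $\mathbf Z\preceq2\,\mathrm{Re}\,\mathbf Z$, this value is at most $2\,\mathrm{Re}\,\bQ'\bullet\mathrm{Re}\,\mathbf Z$. Nesterov's theorem \cite{Nesterov} states that $\mathbf P\bullet\mathbf R\le\frac\pi2\max_{\mathbf z\in\{\pm1\}^{n+1}}\mathbf z^\T\mathbf P\mathbf z$ for real $\mathbf P,\mathbf R\succeq\mathbf0$ with $R_{ii}\le1$. Hence the value is at most $\pi\nu^*$.

\end{document}
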